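# The Convergence Time of Wasserstein Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein policy gradient (WPG) moves actions along the gradient of the critic and adds Gaussian noise. It is known to converge globally, but the general bounds are exponential in the horizon and in the inverse temperature $1/\tau$. We determine its worst-case convergence time, up to polynomial factors, for every smooth discounted MDP with periodic actions and bounded transition densities.

With exact diffusion steps, this time is the reciprocal of the smallest squared gradient norm of a suboptimal policy. The factors do not depend on the action dimension. For the transport-and-heat scheme at low temperature, the iteration count is $\tau^{\pm O(1)}e^{\Gamma/\tau}$, where $\Gamma$ is the greatest depth at which a suboptimal policy is trapped by its own $Q$-function. This holds with step sizes and critic errors that are only polynomially small.

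The optimal policy does not determine the convergence time. Even when the optimal $Q$-function is strongly concave and well conditioned, every algorithm can need exponentially many queries.

## 1 Introduction

Policy optimization in Wasserstein geometry updates a policy by transporting sampled actions (Zhang et al., 2018; Pfau et al., 2025). Zhu, Zhang, Gao and Li (2026) split the entropy-regularized update into a transport step and a heat step. Neither step evaluates the density of the policy, so the method applies to implicit policies.

Their convergence theorem concerns the exact proximal update with step size $1/(\gamma\lambda\tau)$, where $\lambda$ is a transportation constant. The value of $\lambda$ that they verify is exponentially small in $1/((1-\gamma)\tau)$. With such a large step, each update is essentially a global optimization over actions. Zhu, Gao and Li (2026a) and Šiška and Zhang (2026) later proved global convergence of the local dynamics, at a rate containing a similar exponential factor.

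This factor disappears in linear-quadratic control (Zhu, Gao and Li, 2026b). Near the optimum, the rate is governed by the optimal policy (Zhu, Gao and Li, 2026a). These results leave open how long WPG takes on a given MDP, and whether a well-behaved optimal policy is enough to make it fast. We answer both questions.

- **A dimension-free characterization (Theorem 1).** From a policy with squared gradient norm $\mathcal G$, WPG needs time $1/\mathcal G$, up to a polynomial factor, to make progress. Gradient domination is therefore necessary as well as sufficient for fast convergence.

- **The worst-case learning curve of the splitting scheme (Theorem 2).** Call a policy $h$-stable if none of its actions can be improved without first descending more than $h$ in that policy's own $Q$-function. After about $e^{h/\tau}$ iterations, WPG is as good as some $h$-stable policy. Conversely, each $h$-stable policy holds WPG for about that long. Both bounds are tight up to powers of $\tau$ and allow adversarial critic errors of polynomial size.

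- **A well-behaved optimal policy is not enough (Proposition 3, Theorem 3).** On a three-state MDP with unimodal $Q^\star$, WPG takes $\exp(\Omega(1/((1-\gamma)\tau)))$ iterations from the uniform policy. With $2d$ states, $d$-dimensional actions and strongly concave $Q^\star$, every algorithm can need $e^{\Omega(d)}$ queries.

### 1.1 Related Works

**On convergence analysis.** KL-based policy updates converge at polynomial rates (Cen et al., 2022; Lan, 2023). For WPG, the closest work is Zhu, Gao and Li (2026a). They treat actions in $\mathbb R^d$, make weaker assumptions on the transition densities, and prove upper bounds through a uniform log-Sobolev inequality. Like them, we use monotone improvement and the identity between Bellman residuals and relative entropy. We know of no earlier matching lower bounds. Fisher information as a measure of stationarity in sampling was developed by Balasubramanian et al. (2022). Theorem 3 is in the spirit of the lower bound of Weisz, Amortila and Szepesvári (2021) for linearly realizable $Q^\star$.

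**On metastability.** For a fixed potential, the role of well depths is classical (Freidlin and Wentzell, 2012; Hajek, 1988). Lemma 3 adapts the path method of Holley, Kusuoka and Stroock (1989). Freidlin and Koralov (2010) study metastability under nonlinear perturbations, and Chizat (2022) gives upper bounds for convex mean-field objectives. Here the objective is nonconcave, and the landscape changes with the policy.

**On perturbation of Markov chains.** Proposition 2 is a time-dependent, continuous-space relative of the entrywise perturbation bound of O'Cinneide (1993). Its proof uses coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006) and analyticity of symmetric semigroups. It also uses a crossing argument related to Sonin's (1987) work on martingales with finitely many values.

## 2 Preliminaries

### 2.1 Reinforcement Learning

We consider a discounted MDP with a standard Borel state space $\mathcal S$, discount factor $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Actions lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A smooth problem on $[-1,1]^d$ takes this form after the squashing $x_i=\cos 2\pi a_i$. All derivatives are taken in the action.

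**Assumption 1.** The reward satisfies $0\le r\le1$, and $P(ds'|s,a)=p(s'|s,a)\,\mathfrak m(ds')$ for a probability measure $\mathfrak m$. The functions $r$ and $p$ are jointly measurable and $C^2$ in $a$. The density $p$, and the gradients and Hessians of $r$ and $p$, are bounded in norm by $L\ge1$.

This covers every finite-state MDP with $C^2$ data, after rescaling the rewards. Write $\|\cdot\|_1$ for the norm of $L^1(\mathfrak m)$, $\pi_s=\pi(\cdot|s)$, and $Q_U=r+\gamma PU$. If $|U|\le H$, then $|Q_U|\le H$, and the gradient and Hessian of $Q_U$ are bounded by $LH$. Moreover,
$$\|Q_U-Q_{U'}\|_\infty,\ \|\nabla Q_U-\nabla Q_{U'}\|_\infty\le L\|U-U'\|_1.\tag{1}$$

### 2.2 Entropy Regularization

Let $\mathrm{Ent}(\nu)=\int\nu\log\nu\ge0$ and
$$\mathcal T_\tau^\pi U(s)=\int Q_U(s,\cdot)\,d\pi_s-\tau\,\mathrm{Ent}(\pi_s).$$
The fixed point of this operator is the soft value $V^\pi_\tau$, and $Q^\pi_\tau=Q_{V^\pi_\tau}$. We drop the subscript when $\tau=0$, in which case policies need not have densities. A star marks optimal values. If $P^\pi$ is the state transition operator of $\pi$, then
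$$V_\tau^\pi-U=\sum_{n\ge0}(\gamma P^\pi)^n(\mathcal T_\tau^\pi U-U).\tag{2}$$

For $q\in C^2(\mathbb T^d)$, let $\mu_q\propto e^{q/\tau}$ be its Gibbs law. With $q=Q_U(s,\cdot)$,
$$\mathcal T^\pi_\tau U(s)=\tau\log\int e^{q/\tau}-\tau\,\mathrm{KL}(\pi_s\|\mu_q).\tag{3}$$

Let $S^q_t$ be the semigroup of $dA=\nabla q(A)\,dt+\sqrt{2\tau}\,dB$, which is reversible for $\mu_q$. With the Fisher information $I(\nu|q)=\int|\nabla\log\nu-\nabla q/\tau|^2d\nu$, the entropy dissipation identity (Bakry, Gentil and Ledoux, 2014) reads
$$\mathrm{KL}(\nu\|\mu_q)-\mathrm{KL}(\nu S_t^q\|\mu_q)=\tau\int_0^tI(\nu S^q_u|q)\,du.\tag{4}$$

### 2.3 Wasserstein Policy Gradient

Along a run, write $V_k=V_\tau^{\pi_k}$ and $Q_k=Q_\tau^{\pi_k}$. The *splitting form* of WPG is
$$A^s_{k+1}=A^s_k+\eta\,b_k(s,A_k^s)+\sqrt{2\tau\eta}\,\xi_k,\qquad \pi_k(\cdot|s)=\mathrm{Law}(A_k^s).\tag{WPG-S}$$
The $\xi_k$ are independent standard Gaussians, and $b_k$ is the critic's estimate of $\nabla Q_k$. As in Zhu, Gao and Li (2026a), the transport step is explicit and starts from the output of the previous heat step.

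Refining the splitting indefinitely between updates of an exact critic gives the *diffusion form*
$$\pi_{k+1}(\cdot|s)=\pi_k(\cdot|s)\,S_\eta^{Q_k(s,\cdot)}.\tag{WPG-D}$$

## 3 Stable Policies

For continuous $q$ on $\mathbb T^d$, let $\ell_q(a,b)$ be the supremum, over continuous paths from $a$ to $b$, of the minimum of $q$ along the path. It is continuous in $(a,b)$ and 1-Lipschitz in $q$ for the sup norm. Concatenating paths gives $\ell_q(a,c)\ge\min\{\ell_q(a,b),\ell_q(b,c)\}$. For $h\ge0$, set
$$W_h(q,a)=\{b:\ell_q(a,b)\ge q(a)-h\},\qquad q^h(a)=\max_{W_h(q,a)}q.$$
Thus $q^h(a)$ is the best value reachable from $a$ with a descent of at most $h$.

**Definition 1.** A policy $\pi$ is *$h$-stable* if, for every $s$, the function $q=Q^\pi(s,\cdot)$ satisfies $q^h=q$ $\pi_s$-almost everywhere. The *trap depth* at accuracy $\varepsilon\ge0$ is
$$\Gamma(\varepsilon)=\sup\{h:\text{some $h$-stable $\pi$ has }\|V^\star-V^\pi\|_\infty>\varepsilon\},\qquad\sup\emptyset=0.$$

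These notions involve only the unregularized MDP. An $h$-stable policy is $h'$-stable for $h'\le h$. An $H$-stable policy is greedy for its own $Q$-function and hence optimal, so $\Gamma(\varepsilon)\le H$.

The next result rounds an approximately stable policy to an exactly stable one. It replaces the log-Sobolev inequality in our analysis and is proved in Appendix A.

**Proposition 1.** Let $U$ be bounded and measurable, let $q_s=Q_U(s,\cdot)$, and let $\rho$ be a policy. Put $\hat U(s)=\int q_s^h\,d\rho_s$ and $\omega=LH\|\hat U-U\|_1$. If $2\omega\le h$, there is an $(h-2\omega)$-stable policy $\hat\pi$ with $\|V^{\hat\pi}-\hat U\|_\infty\le\omega$.

## 4 Convergence Analysis

### 4.1 Exact Q-function

Fix $0<\tau\le1$. Let $\Pi$ consist of the policies with positive $C^2$ densities, bounded soft value, and $\tau\log\pi\le Q^\pi_\tau+H$. This class contains every policy with positive $C^2$ densities bounded by $e^{1/\tau}$, and we will see that (WPG-D) preserves it. Define
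$$J(\pi)=\int V^\pi_\tau\,d\mathfrak m,\qquad \mathcal G(\pi)=\iint|\nabla(Q_\tau^\pi-\tau\log\pi)|^2\,d\pi_s\,\mathfrak m(ds).$$
Here $\mathcal G$ is the squared norm of the Wasserstein policy gradient, with states weighted by $\mathfrak m$. With $J^\star=\int V_\tau^\star\,d\mathfrak m$, let
$$\Lambda(\varepsilon)=\inf\{\mathcal G(\pi):\pi\in\Pi,\ J^\star-J(\pi)>\varepsilon\},$$
$$t_*(\varepsilon)=\sup_{\pi_0\in\Pi}\inf\{k\eta:J^\star-J(\pi_k)\le\varepsilon\}.$$

**Theorem 1.** Under Assumption 1, run (WPG-D) with $0<\eta\le1/(LH)$, and let $0<u\le\tau/L$. For every $\pi_0\in\Pi$,
$$J(\pi_k)\le J(\pi_0)+u\qquad\text{whenever}\qquad k\eta\,\mathcal G(\pi_0)\le\Big(\frac{u}{4LH}\Big)^4.\tag{5}$$
Moreover, for every $\varepsilon>0$,
$$\Big(\frac u{4LH}\Big)^4\frac1{\Lambda(\varepsilon+u)}\ \le\ t_*(\varepsilon)\ \le\ \frac{40LH}{\Lambda(\varepsilon)}+\eta.$$

*Proof sketch.* The upper bound follows from dissipation. For (5), we add a drift that makes $\pi_0$ stationary for the initial critic. Since $Q_k$ increases with $k$, the modified process has density at most $e\pi_0$ until $Q_k$ has risen by $\tau$. This lets us bound both its motion and its distance from the true process in terms of $\mathcal G(\pi_0)$. The full proof is in Appendix C.1.

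**Remark 1.** The lower bound is false for general gradient flows, which can leave a nondegenerate saddle in time $O(\log(1/\mathcal G))$. By (5), the feedback from policy to critic never produces such an escape. The factors in Theorem 1 do not depend on $d$ or $\eta$.

### 4.2 Inexact Q-function

We now turn to the splitting form and identify the time explicitly. Fix $\kappa\ge24d+100$ and write $\theta=\tau\log(1/\tau)$.

**Assumption 2.** The step size is $\eta=\tau^\kappa$. The fields $b_k$ are measurable and satisfy $\|b_k-\nabla Q_k\|_\infty\le\tau^\kappa$. The initial policy satisfies $\sup_s\int\pi_0(a|s)^2da\le\tau^{-2d}$.

The critic errors may be biased, need not be gradients, and may depend on the whole sequence of earlier policies.

**Theorem 2.** There are $C,\tau_0>0$, depending only on $(d,L,\gamma,\kappa)$, such that the following holds for (WPG-S) under Assumptions 1 and 2, for all $\tau\le\tau_0$ and $h\in[0,H]$.

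(a) For every $k\ge\tau^{-C}e^{h/\tau}$, there is an $h$-stable policy $\hat\pi$ with $V^{\pi_k}\ge V^{\hat\pi}-C\theta$ at every state.

(b) Let $\bar\pi$ be $h$-stable, and let $\pi_0$ be its convolution with the uniform law on $[-\tau/2,\tau/2]^d$. Then $\|V^{\pi_k}-V^{\bar\pi}\|_\infty\le C\theta$ for every $k\le\tau^Ce^{h/\tau}$.

Consequently, after enlarging $C$, every run satisfies
$$\|V^\star-V^{\pi_k}\|_\infty\le\varepsilon+C\theta\qquad\text{for all }k\ge\tau^{-C}e^{\Gamma(\varepsilon)/\tau}.$$
If $\Gamma(\varepsilon)>0$, then for some initial policy
$$\|V^\star-V^{\pi_k}\|_\infty\ge\varepsilon-C\theta\qquad\text{for all }k\le\tau^{C}e^{\Gamma(\varepsilon)/\tau}.$$

The difficulty is that errors of polynomial size act for exponentially many steps. We control them with a Girsanov-type bound that has no factor of elapsed time. For a probability density $\nu$, a positive integrable $w$ and $\alpha>1$, write
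$$D_\alpha(\nu\|w)=\frac1{\alpha-1}\log\int\nu^\alpha w^{1-\alpha}.$$

**Proposition 2.** Let the gradient and Hessian of $q\in C^2(\mathbb T^d)$ be bounded by $G\ge1$. Let $\eta=\tau^\kappa$ and $\delta=\tau^{\kappa/3}$. Let $\tilde S$ be the kernel of $1\le k\le e^{1/\tau^2}$ steps $a\mapsto a+\eta b_j(a)+\sqrt{2\tau\eta}\,\xi_j$, where $\|b_j-\nabla q\|_\infty\le G\delta$. If $\tau$ is small in terms of $(d,G,\kappa)$, then
$$\sup_xD_{1/\tau}\big(\tilde S(x,\cdot)\,\|\,S^q_{k\eta}(x,\cdot)\big)\le\tau^{-8d-30}\delta^2\le\tau^3\delta.$$

*Proof sketch of Theorem 2.* We cut the run into windows, each ending when the value has moved by more than $\delta$. The bound in Proposition 2 is quadratic in $\delta$, so a window loses much less value than it gains. Hence there are only $O(1/\delta)$ windows.

For (a), some window is exponentially long. Its average policy is approximately stable, and Proposition 1 applies. For (b), a Rényi bound confines each action to its well as long as the value has not risen, while confinement prevents the value from rising. The full proofs are in Appendices B and C.2.

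**Remark 2.** Every MDP satisfying Assumption 1 falls into one of two classes. If $\Gamma(0)=0$, then (WPG-S) with a suitable $\tau$ finds an $\varepsilon$-optimal policy of the unregularized MDP in $\varepsilon^{-O(1)}$ iterations. Otherwise, some fixed accuracy requires $e^{\Omega(1/\tau)}$ iterations from some initial policy. No nondegeneracy of critical points is assumed.

## 5 Hard Instances

The depth $\Gamma$ involves the $Q$-functions of suboptimal policies, and it cannot be read from $Q^\star$. Both results of this section are proved in Appendix D.

Take $d=1$ and $z=\sin^2(\pi a)$. There are two absorbing states, *good* with reward 1 and *bad* with reward 0. A third state $s_0$ has reward 1. From $s_0$ the chain moves to bad with probability $z/2$, moves to good with probability $z^2/2$, and otherwise stays.

**Proposition 3.** Let $\gamma\ge0.99$. Then $Q^\star(s_0,a)=H-\gamma Hz/2$ has a single local maximum, but $\Gamma(\varepsilon)\ge H/40$ for $\varepsilon<\gamma H/2$. For small $\tau$, (WPG-S) with $\eta=\tau^\kappa$, an exact critic and the uniform initial policy satisfies
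$$V^\star(s_0)-V^{\pi_k}(s_0)\ge0.45H\qquad\text{for all }k\le\tfrac1{20}e^{H/(200\tau)}.$$

In high dimension, no other algorithm can rely on the shape of $Q^\star$ either. To make concavity meaningful, we take the actions in a Euclidean ball and measure entropy relative to its uniform law. A *query* returns the reward and all its derivatives at one state-action pair.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. For every $d$ and $0\le\tau\le c/d$, there is a finite family of MDPs with $2d$ states, actions in $\{x\in\mathbb R^d:|x|\le8\}$, $\gamma=1/2$ and a common known transition kernel, such that:

(i) the rewards are smooth, and they and their first two derivatives are bounded by $C$;

(ii) $-C\,\mathrm{Id}\preceq\nabla^2Q_\tau^\star\preceq-\frac1{10}\mathrm{Id}$ everywhere;

(iii) for any state $s$ and a uniformly random member of the family, any randomized algorithm making $N$ queries outputs a policy with $V_\tau^\pi(s)\ge V^\star_\tau(s)-1$ with probability at most $(N+32)e^{-cd}$.

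For $\tau>0$, the optimal policies of these MDPs are strongly log-concave with bounded condition number.

## 6 Conclusion

The worst-case convergence time of WPG is determined, up to polynomial factors, by its nearly stationary suboptimal policies. At low temperature these are the policies trapped by their own $Q$-functions.

Theorems 1 and 2 assume periodic actions and bounded transition densities. They do not cover projection onto a parametric generator or the exact proximal update with a large step. The exponents in Theorem 2 depend on the dimension and the problem constants, and we have not optimized them.

## References

- Aliprantis, C. and Border, K. (2006). *Infinite Dimensional Analysis*, 3rd ed. Springer.
- Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
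- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A. and Zhang, S. (2022). Towards a theory of non-log-concave sampling. *COLT*.
- Cen, S., Cheng, C., Chen, Y., Wei, Y. and Chi, Y. (2022). Fast global convergence of natural policy gradient methods with entropy regularization. *Oper. Res.*
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
- Freidlin, M. and Koralov, L. (2010). Nonlinear stochastic perturbations of dynamical systems and quasi-linear parabolic PDE's with a small parameter. *Probab. Theory Relat. Fields*.
- Freidlin, M. and Wentzell, A. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.*
- Holley, R., Kusuoka, S. and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*
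- Lan, G. (2023). Policy mirror descent for reinforcement learning. *Math. Program.*
- O'Cinneide, C. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*
- Pfau, D. et al. (2025). Wasserstein policy optimization. *ICML*.
- Šiška, D. and Zhang, Y. (2026). A note on convergence of Wasserstein policy optimization. arXiv:2605.22622.
- Sonin, I. (1987). A theorem on separation of jets and some properties of random sequences. *Stochastics*.
- Weisz, G., Amortila, P. and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Zhang, R., Chen, C., Li, C. and Carin, L. (2018). Policy optimization as Wasserstein gradient flows. *ICML*.
- Zhu, Z., Gao, R. and Li, S. (2026a). Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078.
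- Zhu, Z., Gao, R. and Li, S. (2026b). Wasserstein policy gradient for entropy-regularized linear-quadratic control. arXiv:2608.07433.
- Zhu, Z., Zhang, S., Gao, R. and Li, S. (2026). Wasserstein proximal policy gradient. arXiv:2603.02576.

## A Proof of Proposition 1

We confine each action to its well and solve the resulting MDP. Define
$$\hat{\mathcal T}V(s)=\int\max_{b\in W_h(q_s,a)}Q_V(s,b)\,\rho_s(da).$$
The set $W_h(q_s,a)$ is the nonempty zero set of a Carathéodory function on a compact metric space. Hence the maximum is measurable in $(s,a)$ and has a measurable maximizer (Aliprantis and Border, 2006, Corollary 18.8 and Theorem 18.19).

The operator $\hat{\mathcal T}$ is a $\gamma$-contraction, and $\hat{\mathcal T}U=\hat U$. Let $\hat V$ be its fixed point and let $E=\|Q_{\hat V}-Q_U\|_\infty$. Then $\|\hat V-\hat U\|_\infty\le E$. By (1),
$$E\le\|Q_{\hat V}-Q_{\hat U}\|_\infty+\|Q_{\hat U}-Q_U\|_\infty\le\gamma E+L\|\hat U-U\|_1,$$
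so $E\le\omega$. Let $b(s,a)$ be a measurable maximizer for $\hat V$, and put $\hat\pi_s=b(s,\cdot)_\#\rho_s$. Then $\mathcal T^{\hat\pi}\hat V=\hat V$, so $V^{\hat\pi}=\hat V$.

It remains to check stability. Write $q=q_s$, $\hat q=Q_{\hat V}(s,\cdot)$ and $b=b(s,a)$. If $b'\in W_{h-2\omega}(\hat q,b)$, then
$$\ell_q(b,b')\ge\ell_{\hat q}(b,b')-\omega\ge\hat q(b)-h+\omega\ge\hat q(a)-h+\omega\ge q(a)-h.$$
Since also $\ell_q(a,b)\ge q(a)-h$, we have $b'\in W_h(q,a)$. Therefore $\hat q(b')\le\hat q(b)$. ∎

## B Proof of Proposition 2

In this appendix, $C$ depends only on $(d,G,\kappa)$ and $\tau$ is small. Put $\alpha=1/\tau$, $\zeta=e^{-1/\tau^4}$, $t=k\eta$ and $S_u=S^q_u$.

**Step 1: short times.** Let $\mathbb P,\mathbb P'$ be the path laws of two processes in $\mathbb R^d$ over a time $u\le3$. Suppose they have the same starting point, noise $\sqrt{2\tau}\,dB$, and bounded nonanticipative drifts $\beta,\beta'$. By Girsanov's theorem,
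$$\log\frac{d\mathbb P}{d\mathbb P'}=M+\tfrac12\langle M\rangle,\qquad\langle M\rangle=\frac1{2\tau}\int_0^u|\beta-\beta'|^2,$$
where $M$ is a $\mathbb P$-martingale.

Suppose that $|\beta-\beta'|\le v\le1$ outside an event of $\mathbb P$-probability $\zeta/2$. The exponential martingale inequality gives
$$\mathbb P\Big(\log\frac{d\mathbb P}{d\mathbb P'}>v\tau^{-3}\Big)\le e^{-\tau^{-5}/12}+\zeta/2\le\zeta.$$
Hence
$$\mathbb E\phi\le e^{v/\tau^3}\,\mathbb E'\phi+\zeta\qquad(0\le\phi\le1).\tag{6}$$

Let $\tilde K$ be the kernel of a block of consecutive steps of total duration $u\le3$, and let $K=S_u$. We interpolate the scheme by freezing its drift during each step. If the path moves by at most $\delta$ within every step, the two drifts differ by at most $2G\delta$. Since $\eta=\delta^3$, this event fails with probability at most $C\eta^{-1}e^{-1/(C\tau\delta)}\le\zeta/2$ under either law. Applying (6) in both directions, with $\epsilon=4G\delta\tau^{-3}$, gives
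$$|\tilde K\phi-K\phi|\le\epsilon K\phi+\zeta\qquad(0\le\phi\le1).\tag{7}$$

Now let $u\in[1,3]$, and let $X'$ be the diffusion started at $x'$. The shifted process $X'_r+(1-r/u)(x-x')$ starts at $x$ and ends at $X'_u$. Its drift is within $(G+1)|x-x'|$ of $\nabla q$. Thus (6) gives
$$K\phi(x)\le2K\phi(x')+\zeta\qquad(|x-x'|\le\tau^4,\ 0\le\phi\le1).\tag{8}$$

For arbitrary $x,x'\in\mathbb T^d$, the drifts of the shifted process and of the scheme differ by at most $C$. Hence $d\tilde K(x,\cdot)/dK(x',\cdot)$ has $2\alpha$-th moment at most $e^{C/\tau^3}$ under $K(x',\cdot)$. Apply this to a final block and use the joint convexity of $(\nu,w)\mapsto\int\nu^{2\alpha}w^{1-2\alpha}$. For $Z=d\tilde S(x,\cdot)/dS_t(x,\cdot)$, we obtain
$$\int Z^{2\alpha}\,dS_t(x,\cdot)\le e^{C/\tau^3}.\tag{9}$$
When $t<1$, (9) follows directly, without a shift.

**Step 2: variation in time.** Fix a measurable $\phi$ with $\sqrt\zeta\le\phi\le1$. Partition the torus into $n\le C\tau^{-4d}$ equal cubes $B_i$ of diameter at most $\tau^4$. Let $\mu_i=\mu_q(\cdot|B_i)$ and $m_i(u)=\int S_u\phi\,d\mu_i$. We claim that
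$$\text{the total variation of $\log m_i$ on $[1,e^{1/\tau^2}]$ is at most }C\tau^{-10}.\tag{10}$$

By the spectral theorem, $S_u$ extends holomorphically to $\operatorname{Re}u>0$ as a contraction on $L^2(\mu_q)$. Hence $F(z)=m_i(e^z)$ is holomorphic on $|\operatorname{Im}z|<\pi/2$ and bounded there by $\mu_q(B_i)^{-1/2}\le e^{C/\tau}$. On the real line, $\sqrt\zeta\le F\le1$.

On a real interval of length one, let $\hat F$ be the Taylor polynomial of degree $\lceil\tau^{-4}\rceil$ at the midpoint. Cauchy's estimates on a disc of radius $3/2$ give
$$|F-\hat F|+|F'-\hat F'|\le Ce^{C/\tau}2^{-\tau^{-4}}\le\sqrt\zeta/2.$$
Thus $|F'|/F\le\frac32|\hat F'|/\hat F+\frac12$ on the interval. The polynomial has at most $\lceil\tau^{-4}\rceil$ monotone pieces and takes values in $[\sqrt\zeta/2,3/2]$. So $\int|F'|/F\le C\tau^{-8}$ over the interval. Summing over $\lceil\tau^{-2}\rceil$ intervals proves (10).

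**Step 3: long times.** Put $\epsilon_1=\delta\tau^{-4d-14}$. We show that
$$|\tilde S\phi-S_t\phi|\le\epsilon_1S_t\phi\qquad(\sqrt\zeta\le\phi\le1).\tag{11}$$
For $t<1$ this follows from (7). Otherwise, split the steps into blocks at times $0=u_0<\dots<u_N=t$, with durations in $[1,3]$ and kernels $\tilde K_j,K_j$. Let $\phi_j=S_{t-u_j}\phi$ and $\lambda=10\epsilon$, so that $\lambda n\le1/2$. For $j<N$, put $m_{ij}=m_i(t-u_j)$ and
$$\Psi_j(v)=\sum_i\min(v,m_{ij}),\qquad\Theta_j^\pm(v)=v\pm\lambda\Psi_j(v).$$
The functions $\Theta_j^\pm$ are increasing and 2-Lipschitz, and $|\Theta^\pm_j(v)-v|\le\lambda nv$. The concavity of $\Psi_j$ will absorb the error in (7).

Fix $x\in B_i$. Write $\psi=\phi_{j+1}$, $m=m_{ij}$, $a_\pm=K_j(\psi-m)_\pm(x)$ and $a_*=\min(a_+,a_-)$. Since $m$ is the mean of $\psi$ under $\mu_iK_j$, the two functions $(\psi-m)_\pm$ have the same mean $\bar a$ under that law. By (8), $a_\pm\le2\bar a+\zeta$ and $\bar a\le2a_\pm+\zeta$. Therefore $a_++a_-\le5a_*+3\zeta$.

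Apply (7) to one half of the positive and negative parts of $\Theta_j^\pm(\psi)-\Theta_j^\pm(m)$. This gives
$$|(\tilde K_j-K_j)\Theta_j^\pm(\psi)(x)|\le2\epsilon(a_++a_-)+4\zeta\le\lambda a_*+5\zeta.$$
The Jensen gap of $\min(\cdot,m)$ is exactly
$$\min(K_j\psi(x),m)-K_j\min(\psi,m)(x)=a_*.$$
The other summands of $\Psi_j$ are concave, so $K_j\Psi_j(\psi)(x)\le\Psi_j(\phi_j(x))-a_*$. Combining these estimates, we have everywhere
$$\tilde K_j\Theta_j^+(\phi_{j+1})\le\Theta_j^+(\phi_j)+5\zeta,\qquad\tilde K_j\Theta_j^-(\phi_{j+1})\ge\Theta_j^-(\phi_j)-5\zeta.\tag{12}$$

Next, $|\min(v,m)-\min(v,m')|\le v|\log(m/m')|$. Therefore
$$|\log\Theta^\pm_{j+1}(v)-\log\Theta^\pm_j(v)|\le2\lambda\sum_i|\log(m_{i,j+1}/m_{ij})|.$$
By (10), the sum $\Omega$ of the right-hand sides over $j\le N-2$ is at most $C\delta\tau^{-4d-13}$. Since $\Theta^-_{N-1}(\phi)\le\phi\le\Theta^+_{N-1}(\phi)$, iterating (12) gives
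$$e^{-\Omega}(1-\lambda n)S_t\phi-5N\zeta\le\tilde S\phi\le e^{\Omega}\big((1+\lambda n)S_t\phi+5N\zeta\big).$$
Finally, $5N\zeta\le\delta\sqrt\zeta\le\delta S_t\phi$, and (11) follows.

**Step 4: the divergence.** Let $\mathbb P$ and $\mathbb E$ now refer to $S_t(x,\cdot)$. Taking $\phi=\sqrt\zeta+(1-\sqrt\zeta)1_B$ in (11) gives
$$|\mathbb E[(Z-1)1_B]|\le\epsilon_1\big(\mathbb P(B)+2\sqrt\zeta\big).$$
Applying this to $B=\{\pm(Z-1)>2\epsilon_1\}$ shows that $\mathbb P(|Z-1|>2\epsilon_1)\le4\sqrt\zeta$. Use Taylor's formula outside this event, and Cauchy–Schwarz with (9) on it:
$$\mathbb EZ^\alpha-1=\mathbb E[Z^\alpha-1-\alpha(Z-1)]\le C\alpha^2\epsilon_1^2+e^{C/\tau^3}\zeta^{1/4}\le C\alpha^2\epsilon_1^2.$$
Thus $D_\alpha\le C\alpha\epsilon_1^2\le\tau^{-8d-30}\delta^2$. The last inequality of the proposition holds because $\delta\le\tau^{8d+33}$. ∎

## C Proofs of the Main Theorems

### C.1 Exact Q-function: Proof of Theorem 1

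**Monotonicity.** By (2), (3) and (4), with $q=Q_k(s,\cdot)$,
$$V_{k+1}(s)-V_k(s)\ge\tau^2\int_0^\eta I(\pi_k(\cdot|s)S_t^q\,|\,q)\,dt\ge0.\tag{13}$$
So $w_k=e^{(Q_k+H)/\tau}$ increases with $k$. The measure $w_k(s,\cdot)$ is invariant for step $k$. Hence $\pi_k\le w_k$ implies $\pi_{k+1}\le w_k\le w_{k+1}$. Positivity and $C^2$ regularity persist by parabolic regularity, so $\Pi$ is preserved. On $\Pi$ we have $|V^\pi_\tau|\le H$, and thus $1\le w_k\le e^{2H/\tau}$.

**Upper bound.** Suppose $J^\star-J(\pi_K)>\varepsilon$ with $K\ge1$. Some $k<K$ has $\Delta:=J(\pi_{k+1})-J(\pi_k)\le2H/K$.

Synchronous coupling gives $|\nabla S^q_tf|\le e^{LHt}S^q_t|\nabla f|$. By Cauchy–Schwarz, the Fisher information therefore grows by at most a factor $e^2$ during a step. So (13) gives
$$\tau^2\int I(\pi_{k+1}(\cdot|s)\,|\,Q_k(s,\cdot))\,\mathfrak m(ds)\le e^2\Delta/\eta.$$
Using (1), $\Delta\le2H$ and $\eta\le1/(LH)$, we obtain
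$$\Lambda(\varepsilon)\le\mathcal G(\pi_{k+1})\le\frac{2e^2\Delta}\eta+2L^2\Delta^2\le\frac{20L\Delta}\eta\le\frac{40LH}{K\eta}.$$
This proves the upper bound on $t_*$.

**Lower bound.** We prove (5) by induction on $k$. Let $t=k\eta$ and suppose $J(\pi_l)-J(\pi_0)\le u$ for $l<k$. By (1) and (13), $w_0\le w_l\le ew_0$ for these $l$.

Fix a state and omit it from the notation. Put $f=\pi_0/w_0\le1$ and $I_0=\int|\nabla\log f|^2d\pi_0$. Let $\nu_v$, $0\le v\le t$, be the law of an auxiliary diffusion that starts from $\pi_0$ and uses the potential $Q_l+\tau\log f$ during step $l$. Its invariant measure during that step is $fw_l$. As above,
$$\nu_v\le fw_l\le e\pi_0.$$
Girsanov's theorem gives $\mathrm{KL}(\nu_t\|\pi_k)\le e\tau tI_0/4$. By Pinsker's inequality,
$$\|\nu_t-\pi_k\|_{\rm TV}\le\sqrt{\tau tI_0}.\tag{14}$$

The quantity $\int\nu_v\log(\nu_v/(fw_l))$ starts at zero and does not increase when $l$ changes. It is always at least $-\log\int fw_l\ge-1$. By (4), with $l$ the step containing $v$,
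$$\tau\int_0^t\!\!\int|\nabla\log(\nu_v/(fw_l))|^2d\nu_v\,dv\le1.$$

Let $\beta=u/(2LH\tau)\le1$ and $\psi=\log(f+\beta e^{-2H/\tau})$. Then $|\nabla\psi|\le|\nabla\log f|$, and the oscillation of $\psi$ is at most $2H/\tau+\log(2/\beta)$. The Fokker–Planck equation and Cauchy–Schwarz give
$$\Big|\int\psi\,d(\nu_t-\pi_0)\Big|=\tau\Big|\int_0^t\!\!\int\nabla\psi\cdot\nabla\log\frac{\nu_v}{fw_l}\,d\nu_v\,dv\Big|\le2\sqrt{\tau tI_0}.\tag{15}$$

Since $\int e^\psi w_0\le1+\beta$, Jensen's inequality gives $\int\pi_k\log(\pi_k/w_0)\ge\int\psi\,d\pi_k-\beta$. Also $\log f\le\psi$. Together with (14) and (15), this yields
$$\begin{aligned}\mathcal T_\tau^{\pi_k}V_0-V_0&=\tau\int\pi_0\log f-\tau\int\pi_k\log(\pi_k/w_0)\\&\le\tau\beta+\big(2H+2\tau+\tau\log(2/\beta)\big)\sqrt{\tau tI_0}\\&\le\tau\beta+\frac{8LH\tau}u\sqrt{\tau tI_0}.\end{aligned}$$

We have $\mathfrak m(P^{\pi_k})^n\le L\mathfrak m$ for all $n$, and $\tau^2\int I_0\,d\mathfrak m=\mathcal G(\pi_0)$. Hence (2) and $\tau\le1$ give
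$$J(\pi_k)-J(\pi_0)\le\frac u2+\frac{8L^2H^2}u\sqrt{t\,\mathcal G(\pi_0)}\le u.$$
This proves (5). Applying it to all $\pi_0\in\Pi$ with $J^\star-J(\pi_0)>\varepsilon+u$ gives the lower bound on $t_*$. ∎

### C.2 Inexact Q-function: Proof of Theorem 2

Here $C$ depends only on $(d,L,\gamma,\kappa)$ and $\tau$ is small. Put $G=2LH$, $\alpha=1/\tau$, $\delta=\tau^{\kappa/3}$ and $\zeta=e^{-1/\tau^4}$. We use the composition rule
$$D(\nu\tilde K\|wK)\le D(\nu\|w)+\sup_xD(\tilde K(x,\cdot)\|K(x,\cdot)),\tag{16}$$
where $D$ is KL or a Rényi divergence of order greater than one. It follows from data processing applied to the joint laws and does not require $w$ to be normalized.

#### Technical lemmas

**Lemma 1 (A priori bounds).** For all $k$ and $s$, $\mathrm{Ent}(\pi_k(\cdot|s))\le C\log(1/\tau)$. Consequently $|V_k|\le H$ and $|b_k|\le G$.

*Proof.* The consequences hold because $\tau\,\mathrm{Ent}\le1$ for small $\tau$. We argue by induction, so assume $|b_j|\le G$ for $j<k$.

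One step has $D_2$-divergence at most $\eta G^2/(2\tau)$ from a pure heat step. Let $m=\min(k,\lceil\tau/\eta\rceil)$, and let $\nu$ be $\pi_{k-m}$ followed by $m$ heat steps. If $m\eta\ge\tau$, then $\nu\le C\tau^{-d}$, and (16) gives $D_2(\pi_k\|\nu)\le G^2$. Otherwise $m=k$, and (16) gives $D_2(\pi_k\|1)\le D_2(\pi_0\|1)+G^2$. In both cases $\int\pi_k^2\le C\tau^{-2d}$. Finally, $\mathrm{Ent}(\pi_k)\le\log\int\pi_k^2$. ∎

Starting from any index $k_0$, let $k_{i+1}$ be the first $k>k_i$ with $\|V_k-V_{k_i}\|_1>\delta$. The intervals $[k_i,k_{i+1})$ are the *windows*. Within a window, (1) gives $\|b_k-\nabla Q_{k_i}\|_\infty\le G\delta$. So Proposition 2 applies at every state to the steps from $k_i$ up to and including the step that reaches $k_{i+1}$.

**Lemma 2 (Approximate monotonicity).** Let $k_0\le k<k_0+e^{1/\tau^2}-1$ and
$$g=\tau^2+\max_{k_0\le l\le k}\int(V_l-V_{k_0})\,d\mathfrak m.$$

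(i) At most $C/\delta$ windows meet $[k_0,k]$, and $V_k\ge V_{k_0}-\tau^2$ everywhere.

(ii) Fix $s$, and let $w$ be a positive multiple of $e^{Q_{k_0}(s,\cdot)/\tau}$. If probability densities $\nu_l$ evolve by the kernels of the run at $s$, then
$$D_\alpha(\nu_l\|w)\le D_\alpha(\nu_{k_0}\|w)+Cg/\tau\qquad(k_0\le l\le k+1).$$

*Proof.* Let $k_i\le l\le\min(k_{i+1},k)$ and $q=Q_{k_i}(s,\cdot)$. By Proposition 2, (16) and $\mathrm{KL}\le D_\alpha$,
$$\mathrm{KL}(\pi_l(\cdot|s)\|\mu_q)\le\mathrm{KL}(\pi_{k_i}(\cdot|s)\|\mu_q)+\tau^3\delta.$$
Then (2) and (3) give
$$V_l\ge V_{k_i}-H\tau^4\delta\ge V_{k_i}-\tau^3\delta.\tag{17}$$

For a completed window, put $\Delta_i=\|V_{k_{i+1}}-V_{k_i}\|_1>\delta$. By (17),
$$\int(V_{k_{i+1}}-V_{k_i})\,d\mathfrak m\ge\Delta_i-2\tau^3\delta\ge\Delta_i/2.$$
So the windows completed by time $k$ satisfy $\sum_i\Delta_i\le2g\le C$. This bounds their number. Summing (17) gives $V_k\ge V_{k_0}-C\tau^3$, which proves (i).

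For (ii), use the reference measure $w_i=w\,e^{(Q_{k_i}-Q_{k_0})/\tau}$ in window $i$. It is invariant for the frozen diffusion. Hence $D_\alpha(\nu_l\|w_i)$ rises by at most $\tau^3\delta$ in that window. Replacing $w_i$ by $w_{i+1}$ costs at most $L\Delta_i/\tau$, and returning to $w$ at the end costs at most $L\sum_i\Delta_i/\tau$. The total is at most $C\tau^3+4Lg/\tau\le Cg/\tau$. ∎

**Lemma 3 (Small Fisher information implies approximate stability).** Let $|\nabla q|\le G$ and $h\ge0$. Every probability density $\nu$ with $\sqrt\nu\in H^1(\mathbb T^d)$ satisfies
$$\int(q^h-q)\,d\nu\le C\theta+C\tau^{2-2d}e^{h/\tau}I(\nu|q).$$

*Proof.* Put $f=(\nu e^{-q/\tau})^{1/2}$, so that $I(\nu|q)=4\int|\nabla f|^2e^{q/\tau}$. Divide the torus into $n\le C\tau^{-d}$ closed cubes of side $1/\lceil1/\tau\rceil$. If $B$ and $B'$ share a face, integrating along the translation between them gives
$$\big|\|f\|_{L^2(B)}-\|f\|_{L^2(B')}\big|\le\tau\|\nabla f\|_{L^2(B\cup B')}.$$

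Call a cube $B$ *bad* if it contains a point $a$ with $q^h(a)>q(a)+(d+1)\theta$. Then a path on which $q\ge q(a)-h-\tau$ joins $a$ to a point $b$ with $q(b)>q(a)+(d+1)\theta$. The cubes meeting this path contain a chain of distinct face-adjacent cubes from $B$ to a cube $B'\ni b$. On their union $R$ we have $q\ge q(a)-h-C\tau$. By Cauchy–Schwarz,
$$\int_Bf^2\le2\int_{B'}f^2+4n\tau^2\int_R|\nabla f|^2.$$
Multiplying by $e^{q(a)/\tau}$ gives
$$\nu(B)\le C\tau^{d+1}+C\tau^{2-d}e^{h/\tau}I(\nu|q).$$
Sum over the bad cubes. We have $q^h-q\le C$ on these cubes and $q^h-q\le(d+1)\theta$ elsewhere. ∎

#### Proof of part (a)

Let $h'=h+C_1\theta$, with $C_1$ chosen below, and let
$$K=\lceil\tau^{-2d-2\kappa-2}e^{h'/\tau}\rceil.$$
For small $\tau$ we have $K<e^{1/\tau^2}-1$. Given $k\ge K$, start the windows at $k-K$. By Lemma 2, one window contains $N\ge\delta K/C$ indices below $k$. Call them $k_*,\dots,k_*+N-1$, and set
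$$t=N\eta\ge\tau^{2\kappa}K,\qquad U=V_{k_*},\qquad q_s=Q_U(s,\cdot),$$
$$\bar V=\frac1N\sum_{j<N}V_{k_*+j},\qquad\rho_s=\frac1t\int_0^t\pi_{k_*}(\cdot|s)S_v^{q_s}\,dv.$$

By Lemma 1, $\mathrm{KL}(\pi_{k_*}(\cdot|s)\|\mu_{q_s})\le C/\tau$. So (4) and Lemma 3 give, for every $s$,
$$0\le\int(q_s^{h'}-q_s)\,d\rho_s\le C\theta+C\tau^{-2d}e^{h'/\tau}/t\le C\theta.\tag{18}$$

We next compare $\int q_s\,d\rho_s$ with $\bar V(s)$. For $j<N$, the following three estimates hold.

- By Proposition 2 and Pinsker's inequality, $\pi_{k_*+j}(\cdot|s)$ is within $\tau$ of $\pi_{k_*}(\cdot|s)S^{q_s}_{j\eta}$ in total variation.
- By Itô's formula, the mean of $q_s$ along the diffusion changes by at most $C\eta$ within a step.
- By (1) and Lemma 1, $|\int q_s\,d\pi_{k_*+j}(\cdot|s)-V_{k_*+j}(s)|\le L\delta+C\theta$.

Averaging over $j$ and using (18), we find that $\hat U(s)=\int q_s^{h'}d\rho_s$ satisfies $\|\hat U-\bar V\|_\infty\le C\theta$. Since $\|\bar V-U\|_1\le\delta$, we get $\omega=LH\|\hat U-U\|_1\le C\theta$. These constants do not depend on $C_1$, so we can fix $C_1$ with $2\omega\le C_1\theta$.

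Proposition 1 now gives an $h$-stable $\hat\pi$ with $V^{\hat\pi}\le\bar V+C\theta$. Lemma 2, started at each index of the window, gives $V^{\pi_k}\ge V_k\ge\bar V-\tau^2$. As $K\le\tau^{-C}e^{h/\tau}$ for a larger $C$, this proves (a).

#### Proof of part (b)

Write $\bar V=V^{\bar\pi}$. The initial density is at most $\tau^{-d}$, so it is allowed by Assumption 2. By (2),
$$\|V^{\pi_0}-\bar V\|_\infty\le C\tau\le\theta,\qquad\|V_0-\bar V\|_\infty\le C\theta.$$
Lemma 2 gives $V^{\pi_k}\ge V_k\ge\bar V-C\theta$ throughout the stated range.

For the other direction, suppose that $V^{\pi_l}\le\bar V+\theta$ for all $l\le k$, and that $k+1\le\tau^{C_2}e^{h/\tau}$. Then $g\le C\theta$ in Lemma 2, with $k_0=0$.

Fix $s$, let $q=Q^{\bar\pi}(s,\cdot)$, and fix $a$ with $q^h(a)=q(a)$. Let $A_l$ follow the kernels of the run at $s$, with $A_0$ uniform on $a+[-\tau/2,\tau/2]^d$. Let $\nu_l$ be its law. Put
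$$w=e^{(Q_0(s,\cdot)-q(a))/\tau},\qquad B=\{q<q(a)-h+G\sqrt d\,\tau\}.$$
Since $\|Q_0(s,\cdot)-q\|_\infty\le C\theta$, we have $\nu_0\le\tau^{-C}w$ and $w(B)\le\tau^{-C}e^{-h/\tau}$. By Lemma 2(ii), $D_\alpha(\nu_l\|w)\le C\log(1/\tau)$ for $l\le k+1$. Hölder's inequality and $h\le H$ give
$$\nu_l(B)\le\big(e^{D_\alpha(\nu_l\|w)}w(B)\big)^{1-\tau}\le\tau^{-C}e^{-h/\tau}.$$

A step is longer than $\tau$ with probability at most $\zeta$. None of the constants so far depends on $C_2$. So for large $C_2$, with probability at least $1-\tau$, the points $A_0,\dots,A_{k+1}$ avoid $B$ and all steps have length at most $\tau$. On this event the polygonal path $a,A_0,\dots,A_{k+1}$ stays in $\{q\ge q(a)-h\}$. Hence $q(A_{k+1})\le q^h(a)=q(a)$.

Integrating over $a\sim\bar\pi_s$ gives $\mathcal T^{\pi_{k+1}}\bar V\le\bar V+H\tau$. By (2), $V^{\pi_{k+1}}\le\bar V+H^2\tau\le\bar V+\theta$. This closes the induction and proves (b).

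The two consequences follow from (a) with $h=\min\{\Gamma(\varepsilon)+\tau,H\}$ and from (b) with $h=\max\{\Gamma(\varepsilon)-\tau,0\}$. ∎

## D Proofs for the Hard Instances

### D.1 Proof of Proposition 3

Suppose good, bad and $s_0$ have values $H$, $0$ and $H-y$. Then
$$Q(s_0,a)=H-\tfrac12\gamma Hz-\gamma y(1-z)(1+z/2),\qquad\partial_zQ=\tfrac\gamma2\big(y(1+2z)-H\big).\tag{19}$$
The action $a=0$ gives $y=0$ and is optimal, which proves the formula for $Q^\star$.

**The trap.** The action $a=1/2$ gives $y=\gamma H/2$ and
$$Q(s_0,a)-Q(s_0,1/2)=y(1-z)(1-\gamma-\gamma z/2).$$
This is nonpositive for $z\ge1/2$, and it is at most $-\gamma H/32<-H/40$ at $z=1/2$. At the absorbing states $Q$ is constant in the action. So this policy is $H/40$-stable and has value gap $\gamma H/2$.

**The uniform start.** The policies at the absorbing states remain uniform, so their soft values are $H$ and $0$. At $s_0$, write $v=a-1/2$. Suppose $\pi_k$ gives mass at least $1/6$ to $\{|v|\le1/6\}=\{z\ge3/4\}$. Then $\mathbb Ez\ge1/8$. By (19) and $z^2\le z$, the unregularized gap is
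$$\frac{\gamma H\,\mathbb Ez/2}{1-\gamma+\gamma\,\mathbb E(z+z^2)/2}\ge\frac H2\cdot\frac{\gamma/8}{1-\gamma+\gamma/8}\ge0.45H.$$
The soft value is no larger than the unregularized value. So (19) gives $\partial_zQ_k\ge\gamma H/16$ on $\{z\ge3/4\}$. On the bands $1/10\le|v|\le1/6$, the drift therefore points toward $v=0$ and has size at least $H/10$.

While this holds, $\exp(\pm Hv/(10\tau))$, stopped on leaving the corresponding band, is a supermartingale. An excursion starting within $\tau\le1/60$ of the inner edge thus leaves through the outer edge with probability at most $e^{-H/(200\tau)}$.

The set $\{|v|\le1/10\}$ has initial mass $1/5$. Take a union bound over the starting times of excursions and over steps longer than $\tau$. An action starting in this set leaves $\{|v|\le1/6\}$ within $k$ steps with probability at most
$$k\big(e^{-H/(200\tau)}+e^{-1/\tau^4}\big)\le1/10$$
in the stated range. The mass remaining in $\{|v|\le1/6\}$ is at least $0.18>1/6$. Induction on $k$ completes the proof. ∎

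### D.2 Proof of Theorem 3

We hide a direction in the optimal values. These values make $Q^\star_\tau$ slope toward a small region of actions, and the rewards in that region produce the same values.

**Transitions.** The states are the pairs $(i,\varsigma)\in\{1,\dots,d\}\times\{\pm1\}$, and
$$P((i,\varsigma)|s,x)=\frac{(d^{-1/2}+\varsigma x_i)^2}{2(1+|x|^2)}.$$
The family is indexed by $\sigma\in\{\pm1\}^d$. Put $u=\langle\sigma,x\rangle/\sqrt d$, and give the state $s=(i,\varsigma)$ the type $t(s)=\varsigma\sigma_i$. For a constant $\bar v$, direct summation gives
$$\gamma P(\bar v+t)=\frac{\bar v}2+\frac u{1+|x|^2}.\tag{20}$$

**Concave profiles.** Let $K$ be a large absolute constant and $\iota=K^{-2}$. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,\iota]$, $0\le\chi''\le1$, and $\chi''=1$ on $[2\iota,\infty)$. For $u\ge0$,
$$0\le u-\chi'(u)\le2\iota,\qquad0\le u^2-2\chi(u)\le4\iota u.\tag{21}$$
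For $\mu\in[1/8,1]$, define
$$n(x)=|x|^2-2\chi(u)\ge0,\qquad q_\mu(x)=-Kn(x)+\frac u{1+n(x)}-\mu\chi(u).$$

Differentiate along a unit vector whose component along $\sigma/\sqrt d$ is $v_1$, and put $y=(1-\chi''(u)v_1^2)^{1/2}\in[0,1]$. Then $n''=2y^2$. We also have $|n'|\le16y+4\iota$: for $u\ge0$ this follows from (21), and for $u<0$ we have $y=1$. Hence $(u/(1+n))''\le C_0(y+\iota)$, with $C_0$ independent of $K$. For large $K$,
$$q_\mu''\le-2Ky^2+C_0(y+\iota)-\tfrac18(1-y^2)\le-\tfrac18+\frac{C_0^2}{4K}+C_0\iota\le-\tfrac1{10}.$$
The function $q_\mu$ and its first two derivatives are $O(K)$, uniformly in $d$.

For $u\le0$ we have $q_\mu\le0$. For $u\ge0$, (21) gives $q_\mu\le u-\mu u^2/2+O(1/K)$, and this is an equality up to $O(1/K)$ on the ray through $\sigma$. Thus $\max q_\mu=1/(2\mu)+O(1/K)$.

**Rewards.** Let $M(\mu)=\tau\log\mathbb E\,e^{q_\mu/\tau}$ under the uniform law on the ball, and let $M(\mu)=\max q_\mu$ when $\tau=0$. Shrinking the ball toward the maximizer by a factor $\varrho\in(0,1)$ and using concavity gives
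$$0\le\max q_\mu-M(\mu)\le\varrho\,\mathrm{osc}(q_\mu)+\tau d\log(1/\varrho).$$
Choose $K$ large, then $\varrho$ small, then $c$ small. This ensures $|M(\mu)-1/(2\mu)|\le1/20$. Put $\mu_{-1}=1$. By continuity, some $\mu_{+1}\in[1/8,1]$ satisfies $M(\mu_{+1})=M(1)+2$. Define
$$r_\sigma(s,x)=q_{\mu_{t(s)}}(x)-\frac u{1+|x|^2},\qquad\bar v=2(M(1)+1).$$

By (20), $Q_{\bar v+t}(s,\cdot)=q_{\mu_{t(s)}}+\bar v/2$. Its soft maximum is $M(1)+1+t(s)+\bar v/2=\bar v+t(s)$. Hence $\bar v+t$ solves the soft Bellman optimality equation, and
$$V^\star_\tau=\bar v+t\ge1.9,\qquad Q_\tau^\star(s,\cdot)=q_{\mu_{t(s)}}+\bar v/2.$$
This proves (i) and (ii).

**Indistinguishability.** On the open set $\{u<\iota\}$, the reward equals $r_0(x)=-K|x|^2\le0$. Elsewhere it is at most 8. For fixed $x$ and uniform $\sigma$, Hoeffding's inequality gives $\mathbb P(u\ge\iota)\le e^{-d\iota^2/128}\le e^{-cd}$, after decreasing $c$ if necessary.

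Fix the algorithm's random seed and run it with the reward $r_0$. Its queries and its output $\pi$ do not depend on $\sigma$. The run with $r_\sigma$ is identical except with probability at most $Ne^{-cd}$.

The normalized discounted state-action occupancy of $\pi$ from $s$ also does not depend on $\sigma$. In the MDP with reward $r_\sigma$, the value $V_\tau^\pi(s)$ is at most 16 times the occupancy of $\{u\ge\iota\}$. This nonnegative bound has mean at most $16e^{-cd}$. By Markov's inequality, $V^\pi_\tau(s)\ge1/2$ with probability at most $32e^{-cd}$. Since $V_\tau^\star(s)-1\ge0.9$, this proves (iii). ∎
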